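# Error estimates for Runge–Kutta schemes of optimal control problems with DAEs that cross singular points

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study Radau IIA discretizations with $s\ge 2$ stages of optimal control problems with semi-explicit differential–algebraic equations (DAEs) whose algebraic equation loses rank along the optimal trajectory. For smooth data and a sufficiently regular Karush–Kuhn–Tucker point, we prove error estimates under second order sufficient conditions and a rank condition on the controls. The set of times at which the index changes is not restricted. We then examine transversal crossings of the singular set, assuming that the algebraic equation is locally independent of the control, that the algebraic state and the control are continuously differentiable, and that the multipliers are continuous. An explicit exponent $\nu$ governs such crossings. If $\nu>3/2$, they persist under perturbations of the data. Moreover, up to an arbitrarily small loss, the order is $\min\{s,\nu\}$ in $L_2$ and $2\min\{s,\nu\}-1$ at mesh points away from the crossings. For $\nu>s$ the classical order $2s-1$ is retained. The bound $\nu$ on the $L_2$-order is sharp if $\nu-1/2$ is not an integer.

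**Keywords** Optimal control · Differential–algebraic equation · Singular points · Convergence analysis · Runge–Kutta schemes

**Mathematics Subject Classification** 49K15 · 49K40 · 49M25 · 34A09 · 65L06 · 65L80

## 1 Introduction

Error estimates for discretized optimal control problems with DAEs customarily assume that the index is constant along the optimal trajectory. This is an assumption about the unknown solution. A nonlinear algebraic equation can have folds, where two branches of solutions meet, and nothing keeps an optimal trajectory away from them. We show that optimal trajectories can pass through such points in a way that is stable under perturbations, and we determine the effect on the order of convergence.

For ordinary differential equations (ODEs), Runge–Kutta schemes were analyzed by Hager [9], Dontchev et al. [7], and Bonnans and Laurent-Varin [2]. Radau collocation was studied by Hager et al. [10]. Malanowski et al. [15] treat the Euler scheme with mixed constraints of full rank. For DAEs, Martens and Gerdts [17, 18] prove convergence of the implicit Euler scheme for index 1 and index 2. Our starting point is the paper of Martens [16], who discretizes the algebraic variable in the same way as the control and obtains orders up to three for index 1. Engelsone et al. [8] observed that an optimizer may use the controls to satisfy algebraic constraints, which lowers the effective index.

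Singular points have been studied from other directions. Solutions of a DAE typically terminate at a fold (Rabier and Rheinboldt [19]). Special solutions pass through it, as is familiar from the theory of canards (Szmolyan and Wechselberger [20]). Koch et al. [14] and Dick et al. [5] analyze collocation for uncontrolled DAEs with a singular point at the left end of the interval. Necessary conditions for nonregular mixed constraints are discussed by Dmitruk and Osmolovskii [6] and by Becerril and Cortez [1]. We know of no higher order error estimate for an optimal control problem whose solution crosses a singular point of the DAE.

We consider the problem

$$
\begin{aligned}
&\text{Minimize} && \varphi(x(1))\\
&\text{subject to} && \dot x=f(x,y,u),\quad 0=g(x,y,u)\quad\text{a.e. in }[0,1],\qquad x(0)=x^0,
\end{aligned}\tag{OCP}
$$

with $x\in W^{n_x}_{1,\infty}$, $y\in L_\infty^{n_y}$, and $u\in L_\infty^{n_u}$. The functions $\varphi,f,g$ are of class $C^\infty$, and $g$ has $n_y$ components. We write $v=(y,u)$ and $w=(x,v)$.

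**Remark 1** If $g_v=(g_y,g_u)$ has full row rank, then $n_y$ components of $v$ can be eliminated locally, both in (OCP) and in its discretization. The problem then reduces to one with an ODE. At a singular point this is impossible. In the example of Sect. 7, the DAE has no solution at all for some controls arbitrarily close to the optimal one.

Let $0<c_1<\dots<c_s=1$ and $b_j>0$ be the nodes and weights of the Radau IIA method with $s\ge2$ stages. The quadrature rule is exact up to degree $2s-2$ [11, Sect. IV.5]. We put $h=1/N$, $t_i=ih$, $t_{ij}=t_i+c_jh$, and $I_i=(t_i,t_{i+1}]$. The space $V_h^k$ consists of the vector-valued functions that are polynomials of degree at most $k$ on each $I_i$, and $X_h$ consists of the continuous functions in $V_h^s$. In collocation form, the scheme of [16] reads

$$
\begin{aligned}
&\text{Minimize} && \varphi(x(1)),\qquad x\in X_h,\quad v\in V_h^{s-1},\\
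&\text{subject to} && \dot x=f(x,v),\quad 0=g(x,v)\quad\text{at all nodes }t_{ij},\qquad x(0)=x^0.
\end{aligned}\tag{DOCP}
$$

The scheme uses no information about the singular points.

Section 2 contains the continuous and discrete optimality systems, and Sect. 3 the three main theorems. Stability is established in Sect. 4 and consistency in Sect. 5. Crossings are analyzed in Sect. 6. An example and conclusions follow in Sects. 7 and 8. Appendix 1 collects facts on singular ODEs.

**Notation** The norms of $L_p$ and $W_{1,2}$ are $\|\cdot\|_p$ and $\|\cdot\|_{1,2}$. Generic constants $\Gamma$ are independent of $h$ and of mesh indices, and $\alpha_+=\max\{\alpha,0\}$. We write $f',g'$ for the Jacobians with respect to $w$, and $F[t]$ for the value of $F$ along the reference solution. Piecewise smooth functions are differentiated piecewise and are evaluated at $t_{is}=t_{i+1}$ from the left. Finally,

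$$
Q_i[q]=h\sum_{j=1}^s b_jq(t_{ij}),\qquad E_i[q]=Q_i[q]-\int_{I_i}q\,dt,\qquad Q=\sum_iQ_i,\qquad E=\sum_iE_i .
$$

## 2 Necessary conditions

Let $p=(\lambda,\mu)$, $z=(w,p)$, and $\mathcal H(z)=\lambda^\top f(w)+\mu^\top g(w)$. The corresponding components of another quadruple $\zeta$ are denoted by $\zeta_x,\zeta_v,\zeta_\lambda,\zeta_\mu$ and $\zeta_w,\zeta_p$. By a *Karush–Kuhn–Tucker (KKT) point* we mean a continuous function $\hat z$, with $\hat x,\hat\lambda\in C^1$, that solves

$$
\dot x=f(w),\qquad 0=g(w),\qquad \dot\lambda=-\nabla_x\mathcal H(z),\qquad 0=\nabla_v\mathcal H(z),\tag{1}
$$

$$
x(0)=x^0,\qquad \lambda(1)=\nabla\varphi(x(1)).\tag{2}
$$

We define

$$
\mathcal A(z)=\int_0^1\big(\mathcal H(z)-\lambda^\top\dot x\big)\,dt,\qquad \mathcal A_h(z)=Q\big[\mathcal H(z)-\lambda^\top\dot x\big],
$$

and the Lagrange functions $\mathcal L=\varphi(x(1))+\mathcal A$ and $\mathcal L_h=\varphi(x(1))+\mathcal A_h$. The primal variations belong to

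$$
W=\{w\in W_{1,2}\times L_2: x(0)=0\},\qquad \|w\|^2=\|\dot x\|_2^2+\|v\|_2^2 .
$$

Let $W_h=W\cap(X_h\times V_h^{s-1})$, and let $\Omega_h$ consist of the pairs $(w,p)$ with $w\in W_h$ and $p\in V_h^{s-1}$.

We call $z$ *discrete* if $x\in X_h$, $x(0)=x^0$, and $v,p\in V_h^{s-1}$. A *discrete KKT point* is a discrete $z_h$ with $\mathcal L_h'(z_h)=0$ on $\Omega_h$. These are the Lagrange conditions of (DOCP), with multipliers $hb_jp_h(t_{ij})$. As in [9, 16], the adjoint states at the mesh points are

$$
\lambda_N=\nabla\varphi(x_h(1)),\qquad \lambda_i=\lambda_{i+1}+Q_i[\nabla_x\mathcal H(z_h)].\tag{3}
$$

The analysis in [16] rests on the invertibility of

$$
\begin{pmatrix}\nabla^2_{vv}\mathcal H[t]& g_v[t]^\top\\ g_v[t]&0\end{pmatrix}.\tag{4}
$$

Where this matrix is invertible, the algebraic equations in (1) have a smooth local solution $(v,\mu)=Y(x,\lambda)$. It is singular whenever $g_v[t]$ loses rank.

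## 3 Assumptions and main theorems

Solutions that cross singular points have limited smoothness even for smooth data, so we need the following classes. Let $S\subset(0,1)$ be finite, and let $\alpha>-1$ be a non-integer. A function $q$ belongs to $\mathcal K^\alpha$ if it is $C^\infty$ on $[0,1]\setminus S$ and, near each $\hat t\in S$, it is the sum of a polynomial of degree less than $\alpha$ (zero if $\alpha<0$) and a remainder $r$ with

$$
|r^{(l)}(t)|\le\Gamma_l|t-\hat t|^{\alpha-l},\qquad l=0,1,\dots
$$

The following rules are consequences of Taylor's formula and the Leibniz rule. The classes shrink as $\alpha$ increases. For $\alpha>0$, the class $\mathcal K^\alpha$ is closed under composition with smooth maps, and $\mathcal K^\alpha\cdot\mathcal K^{\alpha'}\subset\mathcal K^{\alpha'}$ for $\alpha'\le\alpha$. Also for $\alpha>0$, differentiation and the difference quotient at $\hat t$ lower $\alpha$ by one. Multiplication by $t-\hat t$ raises $\alpha$ by one near $\hat t$.

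For a KKT point $\hat z$ we put

$$
\mathcal Nw=\big(f'[\cdot]w-\dot x,\ g'[\cdot]w\big),\qquad 
\mathcal P(w)=x(1)^\top\nabla^2\varphi[1]x(1)+\int_0^1w^\top\nabla^2_{ww}\mathcal H[t]w\,dt,
$$

and consider three conditions.

(*Smoothness*) For a finite set $S\subset(0,1)$ and some $\sigma\in(1,s)$ with $2\sigma\notin\mathbb N$, we have $\hat x\in\mathcal K^{\sigma+1}$, $\hat v,\hat\lambda\in\mathcal K^\sigma$, and $\hat\mu\in\mathcal K^{\sigma-1}$.

(*Rank*) There is a Lipschitz continuous matrix function $R$ such that, for all $t\in[0,1]$,
$$
g_v[t]R(t)=0,\qquad \operatorname{rank}\big(g_v[t],\ g_x[t]f_v[t]R(t)\big)=n_y .
$$

(*Coercivity*) For every $t\in[0,1]$, the matrix $\nabla^2_{vv}\mathcal H[t]$ is positive definite on $\ker g_v[t]$. Moreover, $\mathcal P(w)>0$ for all $w\in W\setminus\{0\}$ with $\mathcal Nw=0$.

**Remark 2** The index 1 condition implies the rank condition with $R=0$. If $g$ does not depend on $u$, the choice $R=(0,I)^\top$ shows that $\operatorname{rank}(g_y,g_xf_u)=n_y$ suffices. In other words, the control must be able to restore, through the state, those equations that $y$ cannot restore. No condition is imposed on the zero set of $\det g_y[\cdot]$.

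**Theorem 1** *Let $\hat z$ be a KKT point that satisfies smoothness, the rank condition, and coercivity. Put $\theta=\min\{s,\sigma+\frac12\}$. For sufficiently small $h$ there is a discrete KKT point $z_h$ with*

$$
\|x_h-\hat x\|_{1,2}+\|v_h-\hat v\|_2+\|\lambda_h-\hat\lambda\|_2+h\|\mu_h-\hat\mu\|_2\le\Gamma h^\theta,\tag{5}
$$

$$
|\varphi(x_h(1))-\varphi(\hat x(1))|\le\Gamma h^{\min\{2s-1,\,2\theta\}},\tag{6}
$$

*and $z_h\to\hat z$ uniformly. There is a fixed $L_\infty$-ball around $\hat w$ in which $\hat w$ and $w_h$ are the unique minimizers of (OCP) and (DOCP), respectively.*

The exponent in (6) is always at least three. For a smooth KKT point, (5) and (6) give the orders $s$ and $2s-1$, however often the index changes.

At transversal crossings the smoothness can be computed. Let $\hat z$ be a KKT point with $\hat v\in C^1$ that satisfies coercivity. We call $\hat t\in(0,1)$ a *simple crossing* if the following conditions hold:

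- $g$ does not depend on $u$ near $\hat w(\hat t)$.
- $\det g_y[\cdot]$ has a simple zero at $\hat t$. Hence $\ker g_y[\hat t]^\top$ is spanned by a unit vector $\hat\omega$.
- $\hat\omega^\top g_x[\hat t]f_u[\hat t]\ne0$.

The *exponent* of the crossing is

$$
\nu(\hat t)=\frac{|a+\frac12d|_*}{|d|_*},\qquad a=f_v[\hat t]^\top g_x[\hat t]^\top\hat\omega,\qquad d=\frac{d}{dt}g_v[t]^\top\hat\omega\,\Big|_{t=\hat t},\tag{7}
$$

where
$$
|q|_*=\max\{q^\top v:\ g_v[\hat t]v=0,\ v^\top\nabla_{vv}^2\mathcal H[\hat t]v\le1\}.
$$
We will see in Lemma 6 that $|d|_*>0$.

**Theorem 2** *Let $\hat z$ be a KKT point with $\hat v\in C^1$ that satisfies coercivity. Suppose that the set $S=\{t:\operatorname{rank}g_v[t]<n_y\}$ consists of finitely many simple crossings and that*
$$
\nu:=\min_{\hat t\in S}\nu(\hat t)>\tfrac32\qquad(\nu:=\infty\text{ if }S=\emptyset).
$$
*Put $\theta=s$ if $\nu>s$. Otherwise, let $\theta\in(\frac32,\nu)$ be arbitrary. Then the conclusions of Theorem 1 hold with this $\theta$. Furthermore, for every $\epsilon>0$, sufficiently small $h$, and all mesh points with $\operatorname{dist}(t_k,S)\ge\epsilon$,*

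$$
|x_h(t_k)-\hat x(t_k)|+|\lambda_k-\hat\lambda(t_k)|+\big|Y(x_h(t_k),\lambda_k)-(\hat v,\hat\mu)(t_k)\big|\le\Gamma_\epsilon h^{2\theta-1}.\tag{8}
$$

The last theorem shows that these crossings persist under perturbations and that the order reduction really occurs.

**Theorem 3** *Let the assumptions of Theorem 2 hold.*

*(a) Let $(f,g,\varphi,x^0)$ depend smoothly on a finite-dimensional parameter $\pi$, where $\pi=0$ is the given problem. Suppose that $g$ remains independent of $u$ in fixed neighborhoods of the points $\hat w(\hat t)$, $\hat t\in S$. For small $\pi$ there is a KKT point $z^\pi$ that satisfies the assumptions of Theorem 2 with the same number of crossings, and $z^\pi\to\hat z$ uniformly as $\pi\to0$.*

*(b) Let $S=\{\hat t\}$ and $\nu-\frac12\notin\mathbb N$, and consider the costs $\varphi(x)+\pi^\top x$. There are arbitrarily small $\pi$ for which $z^\pi$ has the same exponent $\nu$ and*
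$$
\limsup_{h\to0}\ h^{-\nu}\inf_{v\in V_h^{s-1}}\|v^\pi-v\|_2>0 .
$$
*For these problems, (5) fails for every $\theta>\nu$.*

## 4 Abstract setting and stability

In Sects. 4 and 5 the assumptions of Theorem 1 are in force. We first extend coercivity to all of $W$ by a penalty argument in the spirit of Hestenes [12]. This step needs no rank condition.

**Lemma 1** *There are $\beta,\gamma>0$ such that, for all $t$ and all $w\in W$,*

$$
\nabla^2_{vv}\mathcal H[t]+\beta g_v[t]^\top g_v[t]\succeq\gamma I,\qquad \mathcal P(w)+\beta\|\mathcal Nw\|_2^2\ge\gamma\|w\|^2.\tag{9}
$$

*Proof* For fixed $t$, the matrix is positive definite for large $\beta$. This property is open in $t$ and monotone in $\beta$, so compactness gives the first inequality with some $\beta_0$.

If the second inequality fails for all $\beta,\gamma$, there are $w_k$ with $\|w_k\|=1$ and $\mathcal P(w_k)+k\|\mathcal Nw_k\|_2^2\le1/k$. Then $\mathcal Nw_k\to0$. Along a subsequence, $w_k\rightharpoonup w$, $x_k\to x$ uniformly, and $\mathcal Nw=0$. The form $\mathcal P(w)+\beta_0\|g'w\|_2^2$ is the sum of an $L_2$-coercive form in $v$ and a weakly sequentially continuous form. Lower semicontinuity gives $\mathcal P(w)\le0$, hence $w=0$. The same decomposition now gives $v_k\to0$ in $L_2$. Thus $\dot x_k\to0$ in $L_2$, which contradicts $\|w_k\|=1$. □

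We measure the multipliers in a norm adapted to the constraints. Let
$$
\mathcal B(w,p)=\int_0^1p^\top\mathcal Nw\,dt,\qquad \mathcal B_h(w,p)=Q[p^\top\mathcal Nw],\qquad \|p\|_h=\sup_{0\ne w\in W_h}\frac{\mathcal B_h(w,p)}{\|w\|}.
$$
The next lemma shows that rank changes cost at most one power of $h$.

**Lemma 2** *For small $h$ and all $p\in V_h^{s-1}$,*

$$
\|\lambda\|_2+h\|\mu\|_2\le\Gamma\|p\|_h.\tag{10}
$$

*Proof* The matrix in the rank condition has a Lipschitz continuous right inverse. Hence there are Lipschitz continuous $R_0,R_1$ with
$$
g_vR_1=0,\qquad g_vR_0+g_xC=I,\qquad C:=f_vR_1 .
$$
Let $Jq\in X_h$ vanish at $0$ and agree with $q$ at all nodes. It is well defined because $c_1>0$ and $c_s=1$. For $\psi\in X_h$ with $\psi(0)=0$ and any Lipschitz continuous matrix function $G$, we have

$$
\Big|\frac{d}{dt}J(G\psi)-G\dot\psi\Big|\le\Gamma\sup_{I_i}|\psi|\quad\text{on }I_i.\tag{11}
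$$

To see this, write $G=G(t_i)+O(h)$ and use the inverse inequality.

Given $r_f,r_g\in V_h^{s-1}$, we construct $w\in W_h$ with $\mathcal Nw=(r_f,r_g)$ at the nodes. For $\chi\in X_h$ with $\chi(0)=0$, put
$$
\psi=J(r_g-g_x\chi),\qquad x=J(C\psi)+\chi,\qquad v=R_0\psi+R_1\dot\psi\ \text{ at the nodes}.
$$
Then $g'w=\psi+g_x\chi=r_g$ at the nodes. The remaining equation is
$$
\dot\chi=f_xx+f_vR_0\psi+C\dot\psi-\frac{d}{dt}J(C\psi)-r_f\quad\text{at the nodes}.
$$
On $I_i$, the right hand side is linear in the restrictions of $\chi$, $Jr_g$, and $r_f$. By (11), it is bounded by $\Gamma\sup_{I_i}(|\chi|+|Jr_g|+|r_f|)$. For small $h$ we can therefore solve for $\chi$ by contraction, one interval after another. The discrete Gronwall lemma gives
$$
\|\chi\|_\infty+\|\dot\chi\|_2\le\Gamma(\|r_f\|_2+\|Jr_g\|_\infty).
$$
Since $\|Jr_g\|_{1,2}\le\Gamma h^{-1}\|r_g\|_2$, another application of (11) yields $\|w\|\le\Gamma(\|r_f\|_2+h^{-1}\|r_g\|_2)$.

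Now choose $r_f=\lambda$ and $r_g=h^2\mu$. Then $\mathcal B_h(w,p)=\|\lambda\|_2^2+h^2\|\mu\|_2^2$, and (10) follows. □

We equip $\Omega_h$ with the norm $\|z\|_\Omega=\|w\|+\|p\|_h$.

**Lemma 3** *For each $h$ let $\bar z$ be discrete, with $\bar w=\hat w$ at the nodes. Suppose that $\|\bar z-\hat z\|_\infty\to0$ and*
$$
\varepsilon_h:=\|\mathcal L_h'(\bar z)\|_{\Omega^*}=o(h^{3/2}).
$$
*Then, for small $h$, there is a discrete KKT point with*
$$
\|z_h-\bar z\|_\Omega\le\Gamma\varepsilon_h,\qquad|\mathcal L_h(z_h)-\mathcal L_h(\bar z)|\le\Gamma\varepsilon_h^2 .
$$
*The statements of Theorem 1 on uniform convergence and minimality hold.*

*Proof* Let $\mathcal P_h$ be the Hessian of $\mathcal L_h$ with respect to $w$ at $\bar z$. In the integrands of (9) and of its discrete counterpart, replace the coefficients and $x$ on each $I_i$ by their values at $t_i$. This changes the forms by $o(1)\|w\|^2$, and the resulting polynomials are integrated exactly by $Q$. Therefore $\mathcal P_h$ is uniformly bounded and

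$$
\mathcal P_h(w)+\beta Q[|\mathcal Nw|^2]\ge\tfrac\gamma2\|w\|^2,\qquad w\in W_h.\tag{12}
$$

The operator $K=\mathcal L_h''(\bar z)$ is the saddle point operator formed from $\mathcal P_h$ and $\mathcal B_h$. By (12), $\mathcal P_h$ is uniformly coercive on the kernel of $\mathcal B_h$. The continuity and inf-sup constants of $\mathcal B_h$ equal one by the definition of $\|\cdot\|_h$. Brezzi's theorem [4] bounds the inverse of such an operator in terms of these constants, so $\|K^{-1}\|\le\Gamma$.

By (10) and the inverse inequality, $\|z\|_\infty\le\Gamma h^{-3/2}\|z\|_\Omega$ on $\Omega_h$. Thus the ball $\|z-\bar z\|_\Omega\le h^{3/2}$ is uniformly bounded in $L_\infty$. Since $\mathcal H$ is linear in $p$, each term of $\mathcal H'''$ involves at most one multiplier direction. Using $\|p\|_2\le\Gamma h^{-1}\|p\|_h$ and $\|w\|_\infty\le\Gamma h^{-1/2}\|w\|$, we obtain on this ball

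$$
\|\mathcal L_h''(z)-K\|\le\Gamma h^{-3/2}\|z-\bar z\|_\Omega.\tag{13}
$$

Consequently, $z\mapsto z-K^{-1}\mathcal L_h'(z)$ is a contraction of the closed ball of radius $2\|K^{-1}\|\varepsilon_h$ around $\bar z$. Its fixed point is $z_h$, and $\|z_h-\bar z\|_\infty\to0$. Taylor expansion at $z_h$ gives the estimate for $\mathcal L_h$.

Let $\tilde w$ be feasible for (DOCP) with $\|\tilde w-\hat w\|_\infty\le\epsilon$, and put $w=\tilde w-w_h$. For small $h$, feasibility of both points gives $|\mathcal Nw|\le\Gamma\epsilon|w|$ at the nodes. By (12),
$$
\varphi(\tilde x(1))-\varphi(x_h(1))=\mathcal L_h(\tilde w,p_h)-\mathcal L_h(z_h)\ge\tfrac12\mathcal P_h(w)-\Gamma\epsilon\|w\|^2\ge(\tfrac\gamma4-\Gamma\epsilon)\|w\|^2 .
$$
A small fixed $\epsilon$ proves minimality. The same argument with (9) applies to (OCP). □

## 5 Consistency and proof of Theorem 1

Put $\rho_i=h+\operatorname{dist}(I_i,S)$, or $\rho_i=1$ if $S=\emptyset$, and let $\delta_i=h^s\rho_i^{\sigma-s}$. Comparison with an integral gives

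$$
\sum_i\rho_i^{\alpha}\le\Gamma(h^{-1}+h^\alpha)\quad(\alpha\ne-1),\qquad \sum_ih\delta_i^2\le\Gamma h^{2\theta}.\tag{14}
$$

We write $\langle q\rangle_i=h^{-1}\int_{I_i}|q|\,dt$.

**Lemma 4** *Let $q\in\mathcal K^\alpha$, and let $k\ge1$ be an integer with $k>\alpha$. Let $\bar q\in V_h^{k-1}$ be the $L_2$-projection of $q$ or, if $\alpha>0$, its piecewise interpolant at $k$ fixed reference points. Then, on $I_i$,*
$$
\langle q-\bar q\rangle_i\le\Gamma h^k\rho_i^{\alpha-k},\qquad|\bar q^{(l)}|\le\Gamma\rho_i^{-(l-\alpha)_+}.
$$
*If $\alpha>0$, the first bound holds pointwise. If $\alpha>1$, then also $|(q-\bar q)'|\le\Gamma h^{k-1}\rho_i^{\alpha-k}$.*

*Proof* If $\operatorname{dist}(I_i,S)\ge h$, let $q_0$ be the Taylor polynomial of degree $k-1$ at $t_i$. Otherwise $\rho_i<2h$, and we let $q_0$ be the polynomial from the definition of $\mathcal K^\alpha$. In both cases the asserted bounds hold with $q_0$ in place of $\bar q$. Stability of the projection or interpolation gives $|\bar q-q_0|\le\Gamma h^k\rho_i^{\alpha-k}$ on $I_i$. The inverse inequality and $h\le\rho_i\le2$ complete the proof. □

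We treat the solution and a Green's function, which is one order less smooth, at the same time. For $m\in\{0,1\}$ let
$$
\mathcal Z^m=\big\{\zeta\in\mathcal K^{\sigma+1-m}\times\mathcal K^{\sigma-m}\times\mathcal K^{\sigma-m}\times\mathcal K^{\sigma-1-m}:\ g_v[\cdot]^\top\zeta_\mu\in\mathcal K^{\sigma-m}\big\}.
$$
Since $g_v^\top\hat\mu=-f_v^\top\hat\lambda$, we have $\hat z\in\mathcal Z^0$. The approximation $\bar\zeta$ of $\zeta\in\mathcal Z^m$ is defined on each $I_i$ as follows:

- $\bar\zeta_x$ interpolates $\zeta_x$ at $t_i$ (from the right) and at the nodes.
- $\bar\zeta_v$ and $\bar\zeta_\lambda$ interpolate at the nodes.
- $\bar\zeta_\mu$ is the $L_2$-projection onto $V_h^{s-1-m}$.

From now on, $\bar z$ denotes this approximation of $\hat z$, with $m=0$. All estimates below are proved interval by interval. They therefore remain valid for functions that have an additional jump at a mesh point bounded away from $S$.

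The error $D=\bar\zeta-\zeta$ satisfies, on $I_i$,

$$
h^{-1}|D_x|+|\dot D_x|+|D_v|+|D_\lambda|+\rho_i\langle D_\mu\rangle_i+\langle g_v^\top D_\mu\rangle_i\le\Gamma h^{-m}\delta_i.\tag{15}
$$

All terms but the last are covered by Lemma 4. For the last one it suffices to work near a point $\hat t\in S$. There,
$$
g_v[\hat t]^\top\zeta_\mu=g_v[t]^\top\zeta_\mu-(t-\hat t)\Big(\frac{g_v[t]-g_v[\hat t]}{t-\hat t}\Big)^{\!\top}\zeta_\mu\in\mathcal K^{\sigma-m}.
$$
The projection commutes with constant matrices, so Lemma 4 bounds $g_v[\hat t]^\top D_\mu$. It remains to use $\|g_v[t]-g_v[\hat t]\|\le\Gamma\rho_i$. Lemma 4 also gives the pointwise bounds
$$
|\bar\mu-\hat\mu|\le\Gamma\delta_i/\rho_i\le\Gamma h^{\sigma-1},\qquad|\bar\zeta_\mu|\le\Gamma\rho_i^{-(1+m-\sigma)_+}\le\Gamma h^{-m}.
$$

**Lemma 5** *Let $\zeta\in\mathcal Z^m$, $r\in\mathcal K^{\sigma-m}$, and $w\in W_h$. Then:*

*(a)* $\ |E[r^\top w]+\mathcal B_h(w,\bar\zeta_p)-\mathcal B(w,\zeta_p)|\le\Gamma h^{\theta-m}\|w\|$.

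*(b)* $\ |\mathcal A''(\hat z)(\bar\zeta-\zeta,\bar z-\hat z)|\le\Gamma h^{2\theta-m}$.

*(c)* $\ |E[\mathcal H(\bar z)]|\le\Gamma h^{\min\{2s-1,2\theta\}}$*, and* $|E[\mathcal H'(\bar z)\bar\zeta]|\le\Gamma h^{2\theta-1}$ *if $m=1$.*

*Proof* (a) Put $|w|_i=\sup_{I_i}(|x|+|\dot x|+|v|)$, so that $\sum_ih|w|_i^2\le\Gamma\|w\|^2$. The contribution of $I_i$ is
$$
E_i\big[(r+f'^\top\zeta_\lambda+g'^\top\bar\zeta_\mu)^\top w-\zeta_\lambda^\top\dot x\big]+\int_{I_i}D_\mu^\top(g_xx+g_vv)\,dt .
$$
By (14), it suffices to bound it by $\Gamma h^{1-m}\delta_i|w|_i$. For the integral this follows from (15), because $D_\mu$ has mean zero and $g_xx$ varies by at most $\Gamma h|w|_i$ on $I_i$.

For each coefficient $q$ inside $E_i$, we claim that there is a polynomial $\tilde q$ with
$$
|q-\tilde q|\le\Gamma h^{-m}\delta_i,\qquad|\tilde q^{(s-1)}|+|\tilde q^{(s)}|\le\Gamma\rho_i^{\sigma-m-s}\quad\text{on }I_i.
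$$
For $q\in\mathcal K^{\sigma-m}$, take the nodal interpolant. For $q=g'^\top\bar\zeta_\mu$, take $\tilde q=G^\top\bar\zeta_\mu$, where $G$ is the nodal interpolant of $g'[\cdot]\in\mathcal K^\sigma$. The terms in the Leibniz formula are bounded by
$$
\Gamma\rho_i^{-(k-\sigma)_+-(l+1+m-\sigma)_+},\qquad k\le s-1,\quad l\le s-1-m,\quad k+l\le s .
$$
Since $\sigma>1$, the exponent is at least $\sigma-m-s$. This proves the claim.

The functions $x(t_i)$, $v$, and $\dot x$ have degree at most $s-1$. In their products with $q$, we may subtract from $q$ the Taylor polynomial of $\tilde q$ of degree $s-1$ without changing $E_i$. This leaves a coefficient of size $\Gamma h^{-m}\delta_i$. The remaining function $x-x(t_i)$ has degree at most $s$ and is bounded by $h|w|_i$. Here we subtract the Taylor polynomial of degree $s-2$, which leaves a coefficient of size $\Gamma h^{-m-1}\delta_i$. This proves (a).

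(b) With $\hat D=\bar z-\hat z$, the integrand is
$$
D_w^\top\nabla_{ww}^2\mathcal H[t]\hat D_w+D_p^\top\mathcal N\hat D_w+\hat D_p^\top\mathcal ND_w .
$$
By (15), applied to both $D$ and $\hat D$, its mean modulus on $I_i$ is at most $\Gamma h^{-m}\delta_i^2$. Now use (14).

(c) We have $|E_i[q]|\le\Gamma h^{2s}\sup_{I_i}|q^{(2s-1)}|$. Expand this derivative by the chain rule. Each term is a bounded coefficient times derivatives of positive order of components of $\bar z$. In the case of $\mathcal H'(\bar z)\bar\zeta$, there is in addition one derivative, possibly of order zero, of a component of $\bar\zeta$. The orders add up to $2s-1$.

To the $l$th derivative of the approximation of a component in $\mathcal K^{\sigma-k}$, assign the weight $l+k$. By Lemma 4, a factor of weight $n$ is bounded by $\Gamma\rho_i^{-(n-\sigma)_+}$. By our choice of degrees, all nonzero factors have weights in $[0,s]$. Call a factor *large* if its weight exceeds $\sigma$.

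For $\mathcal H(\bar z)$, at most one factor comes from $\bar\mu$, and only that factor can have weight $s$. The total weight is at most $2s$. A term with at most one large factor is bounded by $\Gamma\rho_i^{\sigma-s}$. With two large factors the bound is $\Gamma\rho_i^{2\sigma+1-2s}$. With three or more it is $\Gamma\rho_i^{3\sigma-2s}\le\Gamma\rho_i^{2\sigma+1-2s}$. Hence (14) gives
$$
|E[\mathcal H(\bar z)]|\le\Gamma(h^{2s-1}+h^{s+\sigma}+h^{2\sigma+1})\le\Gamma h^{\min\{2s-1,2\theta\}} .
$$

For $\mathcal H'(\bar z)\bar\zeta$, factors from $\bar\mu$ and $\bar\zeta_\mu$ never occur together, so the total weight is at most $2s+1$. With at most two large factors the bound is $\Gamma\rho_i^{2\sigma-2s}$. With three or more it is $\Gamma\rho_i^{3\sigma-2s-1}\le\Gamma\rho_i^{2\sigma-2s}$. Thus $|E_i[\mathcal H'(\bar z)\bar\zeta]|\le\Gamma\delta_i^2$, and (14) applies. □

*Proof of Theorem 1* We have $\bar w=\hat w$ at the nodes, and $\mathcal L'(\hat z)=0$ on $\Omega_h$. Therefore, with $\hat D=\bar z-\hat z$,
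$$
\mathcal L_h'(\bar z)(w,p)=\mathcal B_h(w,\bar p)-\mathcal B(w,\hat p)-Q\big[\lambda^\top\tfrac{d}{dt}\hat D_x\big].
$$
Lemma 5(a), together with (10), (14), and (15), gives $\varepsilon_h\le\Gamma h^\theta$. Since $\theta>3/2$, Lemma 3 applies. Estimate (5) follows from (10) and the approximation bounds above.

For (6), note that $\varphi(x_h(1))=\mathcal L_h(z_h)=\mathcal L_h(\bar z)+O(h^{2\theta})$. The product $\bar\lambda^\top\dot{\bar x}$ is integrated exactly, so
$$
\mathcal L_h(\bar z)=\varphi(\hat x(1))+\mathcal A(\bar z)+E[\mathcal H(\bar z)].
$$
We have $\mathcal A(\hat z)=0$ and $\mathcal A'(\hat z)\hat D=-[\hat\lambda^\top\hat D_x]_0^1=0$. The quadratic term in the expansion of $\mathcal A(\bar z)$ is $O(h^{2\theta})$ by Lemma 5(b). The remainder is at most $\Gamma\int|\hat D||\hat D_w|^2\,dt\le\Gamma h^{2\theta}$. Lemma 5(c) completes the proof. □

## 6 Simple crossings and proofs of Theorems 2 and 3

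We now work under the assumptions of Theorem 2. Fix $\sigma\in(1,s)$ with $2\sigma\notin\mathbb N$ and $\theta<\sigma+\frac12<\nu$. It suffices to prove the theorem for $\theta=\min\{s,\sigma+\frac12\}$.

We first describe solutions of (1) near a crossing $\hat t\in S$. Let the columns of $U$ be an orthonormal basis of $\hat\omega^\perp$. We introduce parameters $q=(t^*,x^*,v^*,\lambda^*,\mu^*,\omega)$ near $\hat q=(\hat t,\hat z(\hat t),\hat\omega)$, normalized by
$$
\hat\omega^\top\omega=1,\qquad\hat\omega^\top(\mu^*-\hat\mu(\hat t))=0 .
$$
A star on a function denotes evaluation at $(x^*,v^*,\lambda^*,\mu^*)$. The crossing conditions are

$$
B(q):=\big(g^*,\ (g_y^*)^\top\omega,\ \omega^\top g_x^*f^*,\ \nabla_v\mathcal H^*\big)=0.\tag{16}
$$

They hold at $\hat q$; for the third one, differentiate $g[t]=0$. The number of free parameters exceeds the number of conditions by $2n_x-2$.

With $\tau=t-t^*$, we substitute

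$$
x=x^*+\tau f^*+\tau^2\xi,\quad v=v^*+\tau\eta,\quad\lambda=\lambda^*+\tau\ell,\quad\mu=\mu^*+\mu_0\omega+\tau U\mu_1.\tag{17}
$$

Taylor's formula in $\tau$ defines smooth functions $F,G_1,G_2,G_3$ of $(\tau,\xi,\eta,\ell,\mu_0,\mu_1,q)$ by

$$
\begin{aligned}
f(w)&=f^*+\tau F,&\nabla_v\mathcal H(z)&=\nabla_v\mathcal H^*+\mu_0(g_v^*)^\top\omega+\tau G_1,\\
U^\top g(w)&=U^\top g^*+\tau G_2,\quad&\omega^\top g(w)&=\omega^\top(g^*+\tau g_x^*f^*+\tau g_v^*\eta)+\tau^2G_3 .
\end{aligned}\tag{18}
$$

Recall that $g_u^*=0$. If $B(q)=0$, then for $\tau\ne0$ system (1) is equivalent to

$$
\tau\xi'=F-2\xi,\qquad\tau\ell'=-\nabla_x\mathcal H(z)-\ell,\qquad (G_1,G_2,G_3)=0.\tag{19}
$$

For $q=\hat q$, the KKT point yields a solution of (19) that is continuous at $\tau=0$, with $\eta(0)=\dot{\hat v}(\hat t)$ and $\mu_0(0)=0$. For $\xi,\eta,\ell,\mu_0$ this follows from $\hat x\in C^2$, $\hat v,\hat\lambda\in C^1$, and $\hat\mu\in C^0$. For $\mu_1$ it follows from $G_1=0$, since $G_1$ is affine in $\mu_1$ with the injective coefficient $g_v(w)^\top U$. We write $Z=(\xi,\ell)$ and denote this reference solution by $\hat Z$.

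**Lemma 6** *Near the reference solution at $\tau=0$, the algebraic equations in (19) determine $(\eta,\mu_1,\mu_0)$ as a smooth function of $(\tau,Z,q)$. Thus (19) becomes*

$$
\tau Z'=\Phi(\tau,Z,q).\tag{20}
$$

*The matrix $M=\Phi_Z(0,\hat Z(0),\hat q)$ has the simple eigenvalue $\kappa=\nu(\hat t)-\frac32>0$, and all its other eigenvalues are negative. The derivative of $\eta$ in the direction of an eigenvector for $\kappa$ is nonzero.*

*Proof* All derivatives of the data are evaluated at $\hat z(\hat t)$. We have $\ker g_v=\mathbb Rk\times\mathbb R^{n_u}$, where $k$ spans $\ker g_y$. The adjugate of $g_y$ is a multiple of $k\hat\omega^\top$, so Jacobi's formula for the derivative of the determinant gives $d^\top(k,0)\ne0$. The $u$-part of $d$ vanishes, whereas that of $a$ does not. Hence $a$ and $d$ are linearly independent as functionals on $\ker g_v$.

Put $n=g_x^\top\hat\omega$. At $\tau=0$ and $q=\hat q$,
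$$
\begin{aligned}
G_1&=\nabla^2_{vw}(\mathcal H+\mu_0\hat\omega^\top g)\,(f^*,\eta)+f_v^\top\ell+g_v^\top U\mu_1,\\
G_2&=U^\top(g_xf^*+g_v\eta),\qquad G_3=n^\top\xi+\tfrac12\hat\omega^\top g''\big((f^*,\eta),(f^*,\eta)\big),
\end{aligned}
$$
and $F=f_xf^*+f_v\eta$. The linearized algebraic equations are

$$
\nabla_{vv}^2\mathcal H\,\delta\eta+g_v^\top U\delta\mu_1+d\,\delta\mu_0=-f_v^\top\delta\ell,\qquad U^\top g_v\delta\eta=0,\qquad d^\top\delta\eta=-n^\top\delta\xi.\tag{21}
$$

The rows of $U^\top g_v$ and $d^\top$ are linearly independent, and $\nabla^2_{vv}\mathcal H$ is positive definite on $\ker U^\top g_v=\ker g_v$. So (21) is uniquely solvable, and the implicit function theorem gives (20). Moreover,
$$
M(\delta\xi,\delta\ell)=(f_v\delta\eta-2\delta\xi,\ -n\,\delta\mu_0-\delta\ell).
$$

The subspaces $T_1=\{n^\top\delta\xi=0,\ \delta\ell=0\}$ and $T_2=\{\delta\ell\in\mathbb Rn\}$ are invariant. The matrix $M$ acts as $-2$ on $T_1$ and as $-1$ on $\mathbb R^{2n_x}/T_2$. On $T_2/T_1$ we use the coordinates $\alpha_1,\alpha_2$ defined by $\alpha_1=n^\top\delta\xi$ and $\delta\ell=\alpha_2n$. Let $\langle\cdot,\cdot\rangle_*$ be the bilinear form of $|\cdot|_*$. The first two equations of (21) say that
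$$
b^\top\delta\eta=-\langle b,\alpha_2a+\delta\mu_0d\rangle_*\quad\text{for all }b .
$$
With $r=\langle a,d\rangle_*/|d|_*^2$, the third equation gives $\delta\mu_0=\alpha_1/|d|_*^2-r\alpha_2$. Hence $M$ acts on $T_2/T_1$ by
$$
\begin{pmatrix}-2-r&r^2|d|_*^2-|a|_*^2\\-|d|_*^{-2}&r-1\end{pmatrix}.
$$
The eigenvalues of this matrix are
$$
-\tfrac32\pm\big(\tfrac14+r+|a|_*^2/|d|_*^2\big)^{1/2}=-\tfrac32\pm\nu(\hat t).
$$

Finally, suppose that $\delta\eta=0$ for an eigenvector belonging to $\kappa$. Then $\delta\xi=0$, $\delta\ell=\alpha_2n$, and $\alpha_2a+\delta\mu_0d$ vanishes on $\ker g_v$. Linear independence gives $\alpha_2=0$, a contradiction. □

Lemma 8 in Appendix 1 shows that $\hat Z\in\mathcal K^{\sigma-1}$. Away from $S$, the matrix (4) is invertible, so $\hat z$ is smooth there. By (17), the smoothness condition therefore holds with our $\sigma$. The rank condition holds with $R=\chi(t)(0,I)^\top$, where $\chi$ is a cutoff function that equals one on $S$ and is supported near $S$. Thus Theorem 1 applies. It remains to prove (8) and Theorem 3.

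For small $\tau_0>0$, the continuous solutions of (20) on $[-\tau_0,\tau_0]$ are the solutions of
$$
Z=\mathcal S\big(c_-,c_+,\Phi(\cdot,Z,q)-MZ\big).
$$
Here $\mathcal S$ is the solution operator from Appendix 1, and $c_\pm$ are the components of $Z(\pm\tau_0)$ in the eigenspace of $\kappa$. The derivative of the right hand side with respect to $Z$ has norm less than $\frac12$ at $\hat Z$ if $\tau_0$ is small. The implicit function theorem gives solutions $Z\in C[-\tau_0,\tau_0]$ that depend smoothly on $(q,c_-,c_+)$. Through (17) they define functions $z(t;q,c_-,c_+)$ for $|t-\hat t|\le\tau_0/2$.

Differentiate this family at the reference parameters. The pair $(\hat Z,\delta Z)$ solves a system of the form (20) whose matrix at $\tau=0$ is block triangular with diagonal blocks $M$. Lemma 8 gives $\delta Z\in\mathcal K^{\sigma-1}$. For $t\ne\hat t$, the derivative of $z$ is therefore

$$
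\zeta=\delta z|_{\tau\text{ fixed}}-\delta t^*\,\dot{\hat z}\ \in\ \mathcal K^\sigma\times\mathcal K^{\sigma-1}\times\mathcal K^{\sigma-1}\times\mathcal K^{\sigma-2}.\tag{22}
$$

By (18), the residuals of the family in (1) are linear combinations of the components of $B(q)$. Hence $\zeta$ solves the linearization of (1) whenever $B'(\hat q)\delta q=0$. In that case, the linearization of $\nabla_v\mathcal H=0$ also gives $g_v^\top\zeta_\mu\in\mathcal K^{\sigma-1}$.

We now join the local families by multiple shooting. Removing the intervals $|t-\hat t|<\tau_0/2$ leaves $|S|+1$ closed intervals. On these, (1) reduces locally to a smooth ODE for $(x,\lambda)$. The unknowns are the initial values on these intervals and the parameters $(q,c_-,c_+)$ of each crossing. The equations are (16) for each crossing, continuity of $(x,\lambda)$ at the $2|S|$ junctions, and (2). By the count after (16), this smooth *shooting system* is square.

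**Lemma 7** *The Jacobian of the shooting system at the reference solution is invertible.*

*Proof* An element of the kernel yields a solution $\zeta\in\mathcal Z^1$ of the linearization of (1), (2). The components $\zeta_x,\zeta_\lambda$ are absolutely continuous, $\zeta_v$ is continuous, and outside $S$
$$
\tfrac{d}{dt}(\zeta_\lambda^\top\zeta_x)=-\zeta_w^\top\nabla^2_{ww}\mathcal H[t]\zeta_w .
$$
Integration gives $\mathcal P(\zeta_w)=0$, and hence $\zeta_w=0$. There remain the equations
$$
\dot\zeta_\lambda=-f_x^\top\zeta_\lambda-g_x^\top\zeta_\mu,\qquad0=f_v^\top\zeta_\lambda+g_v^\top\zeta_\mu,\qquad\zeta_\lambda(1)=0 .
$$
With the matrices from Lemma 2, the second equation implies $C^\top\zeta_\lambda=0$. Differentiating this identity and using $g_vR_0+g_xC=I$, we obtain
$$
\zeta_\mu=(\dot C-f_xC-f_vR_0)^\top\zeta_\lambda\quad\text{a.e.}
$$
Gronwall's lemma gives $\zeta=0$. In particular, the variations of the initial values vanish.

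At a crossing, let $t\to\hat t$ in (22). This gives $(\delta x^*,\delta v^*)=\delta t^*\dot{\hat w}(\hat t)$. The linearization of the second condition in (16) then reads $d\,\delta t^*+g_v^\top\delta\omega=0$. Since $d$ does not vanish on $\ker g_v$, we get $\delta t^*=0$, and the normalization gives $\delta\omega=0$.

Now (17) yields $\delta x^*=0$, $\delta v^*=0$, $\delta\lambda^*=0$, and $\delta Z=0$. Thus $\delta c_\pm=0$. Finally, $\delta\mu^*+\delta\mu_0(0)\hat\omega=0$, and the normalization gives $\delta\mu^*=0$. □

*Proof of Theorem 2* We prove (8) with a Green's function, following the classical approach to superconvergence [3]. Choose $\tau_0<\epsilon$, and let $(\Delta_x,\Delta_\lambda)$ be a unit vector. We need a solution $\zeta$ of the linearization of (1) such that $(\zeta_x,\zeta_\lambda)$ jumps by $(\Delta_x,\Delta_\lambda)$ at $t_k$ and
$$
\zeta_x(0-)=0,\qquad\zeta_\lambda(1+)=\nabla^2\varphi[1]\zeta_x(1+).
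$$
The values at $0-$ and $1+$ differ from the limits from inside the interval only if the jump lies at that endpoint. The jump produces a bounded right hand side in the linearized shooting system. By Lemma 7, $\zeta$ exists and, apart from the jump, belongs to $\mathcal Z^1$ with bounds that are uniform in $t_k$ and $(\Delta_x,\Delta_\lambda)$.

Put $e=z_h-\bar z$. Split $\bar\zeta_x$ into a continuous function that vanishes at $0$ and the step function $\Delta_x\mathbf 1_{t>t_k}$. The optimality systems and (3) give
$$
\begin{aligned}
\mathcal A_h'(z_h)\bar\zeta&=\lambda_k^\top\Delta_x-\lambda_N^\top\zeta_x(1+),\\
\mathcal A'(\hat z)\bar\zeta&=\hat\lambda(t_k)^\top\Delta_x-\hat\lambda(1)^\top\zeta_x(1+),\\
\mathcal A''(\hat z)(\zeta,e)&=-\int_0^1\tfrac{d}{dt}(\zeta_\lambda^\top e_x)\,dt=\Delta_\lambda^\top e_x(t_k)-\zeta_\lambda(1+)^\top e_x(1).
\end{aligned}
$$
Since $\lambda_N-\hat\lambda(1)=\nabla^2\varphi[1]e_x(1)+O(h^{2\theta})$, we arrive at

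$$
\Delta_x^\top(\lambda_k-\hat\lambda(t_k))-\Delta_\lambda^\top(x_h(t_k)-\hat x(t_k))=\mathcal R_1+\mathcal R_2+\mathcal R_3+O(h^{2\theta}),\tag{23}
$$

where
$$
\begin{aligned}
\mathcal R_1&=\mathcal A_h'(z_h)\bar\zeta-\mathcal A_h'(\bar z)\bar\zeta-\mathcal A_h''(\bar z)(\bar\zeta,e),\\
\mathcal R_2&=\mathcal A_h''(\bar z)(\bar\zeta,e)-\mathcal A''(\hat z)(\zeta,e),\\
\mathcal R_3&=\mathcal A_h'(\bar z)\bar\zeta-\mathcal A'(\hat z)\bar\zeta .
\end{aligned}
$$

From the proof of Theorem 1 we have $\|e_w\|+\|e_\lambda\|_2+h\|e_\mu\|_2\le\Gamma h^\theta$, and hence $\|e_w\|_\infty^2\le\Gamma h^{2\theta-1}$. Also, $Q[|\bar\zeta_\mu|]\le\Gamma$ because $\sigma>1$, and the other components of $\bar\zeta$ are bounded. Therefore
$$
|\mathcal R_1|\le\Gamma Q\big[|e||e_w|+|\bar\zeta_\mu||e_w|^2\big]\le\Gamma h^{2\theta-1}.
$$

For $\mathcal R_2$, note that $\mathcal N\zeta_w=0$ holds also on $S$ by continuity, and that $\bar\zeta_w=\zeta_w$ at the nodes. With $r=\nabla_{ww}^2\mathcal H[\cdot]\zeta_w\in\mathcal K^{\sigma-1}$ and $D=\bar\zeta-\zeta$,
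$$
\mathcal R_2=E[r^\top e_w]+\mathcal B_h(e_w,\bar\zeta_p)-\mathcal B(e_w,\zeta_p)-Q[e_\lambda^\top\dot D_x]+O\big(Q[|\bar\mu-\hat\mu||e_w|]\big).
$$
Lemma 5(a) with $m=1$ and the approximation bounds give $|\mathcal R_2|\le\Gamma h^{2\theta-1}$.

Finally, let $\hat D=\bar z-\hat z$. Since $\hat D_x$ vanishes at the mesh points, $\mathcal A''(\hat z)(\zeta,\hat D)=0$. The terms of $\mathcal A_h'(\bar z)\bar\zeta$ that contain time derivatives are integrated exactly. Thus
$$
\mathcal R_3=E[\mathcal H'(\bar z)\bar\zeta]+\mathcal A''(\hat z)(D,\hat D)+O\Big(\int_0^1\big(|\hat D||\hat D_w|+|\bar\zeta_\mu||\hat D_w|^2\big)\,dt\Big).
$$
The last integrand is at most $\Gamma h^{-1}\delta_i^2$ on $I_i$. By (14) and Lemma 5(b), (c), we obtain $|\mathcal R_3|\le\Gamma h^{2\theta-1}$.

As the unit vector in (23) is arbitrary, the estimates for $x$ and $\lambda$ follow. The local solution maps $Y$ are uniformly Lipschitz continuous along $\{t:\operatorname{dist}(t,S)\ge\epsilon\}$, which completes the proof of (8). □

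*Proof of Theorem 3* (a) Include $\pi$ as an argument in (16)–(20) and in the shooting system. By Lemma 7 and the implicit function theorem, this system has a locally unique solution for small $\pi$. At the junctions, $(v,\mu)=Y(x,\lambda)$ is continuous as well. We obtain KKT points $z^\pi$ that converge uniformly to $\hat z$.

Near a crossing, $\dot v=\eta+\tau\eta_\tau+\eta_Z\Phi$ is a smooth function of $(\tau,Z,q,\pi)$. Hence $v^\pi\to\hat v$ in $C^1$. It follows that $t^*$ is the only zero of $\det g_y$ along $z^\pi$ near $\hat t$, that it is a simple crossing, and that its exponent tends to $\nu(\hat t)$. Elsewhere $g_v$ keeps full rank. The inequalities (9) persist, with a smaller $\gamma$, under uniformly small changes of the coefficients, and they imply coercivity.

(b) Keep the data, $q$, and $c_-$ fixed, and vary $c=c_+$. The local solution agrees with $\hat z$ for $t\le\hat t$ and extends to a solution $z^c$ of (1) on $[0,1]$. It is the KKT point from (a) for $\pi=\lambda^c(1)-\nabla\varphi(x^c(1))$, and this vector tends to zero as $c$ tends to its reference value. The exponent is unchanged, because it is determined by the solution for $t\le\hat t$.

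For $c\ne\tilde c$, the difference $\Delta=Z^c-Z^{\tilde c}$ is a nonzero solution of $\tau\Delta'=M(\tau)\Delta$ on $(0,\tau_0]$. By Lemma 8, $M(\tau)-M=O(\tau^\alpha)$ for some $\alpha>0$. The two solutions have the same polynomial part, so $\Delta=O(\tau^{\kappa-\alpha/2})$. Formula (24), with $r=(M(\cdot)-M)\Delta$, now gives
$$
\Delta(\tau)=\tau^\kappa Z_\kappa+O(\tau^{\kappa+\alpha/2}),\qquad MZ_\kappa=\kappa Z_\kappa .
$$
If $Z_\kappa=0$, repeating this step shows that $\Delta$ vanishes to infinite order. This contradicts the Gronwall bound $|\Delta(\tau)|\ge(\tau/\tau_0)^\Gamma|\Delta(\tau_0)|$. Hence $Z_\kappa\ne0$, and Lemma 6 yields
$$
v^c-v^{\tilde c}=\tau^{\nu-1/2}(\eta_\kappa+o(1))\quad\text{as }\tau\downarrow0,\qquad\eta_\kappa\ne0 .
$$

The interval $[\hat t,\hat t+2h]$ contains a mesh interval. Under the scaling $\tau=h\vartheta$, it becomes $(\vartheta_0,\vartheta_0+1]$ with $\vartheta_0\in[0,1]$. Since $\nu-\frac12\notin\mathbb N$, the $L_2$-distance on this interval between $\vartheta^{\nu-1/2}$ and the polynomials of degree at most $s-1$ is positive, uniformly in $\vartheta_0$. Consequently,
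$$
\liminf_{h\to0}\ h^{-\nu}\operatorname{dist}_{L_2}(v^c-v^{\tilde c},V_h^{s-1})>0 .
$$
So $\operatorname{dist}_{L_2}(v^c,V_h^{s-1})=o(h^\nu)$ can hold for at most one value of $c$. □

## 7 Example

For a parameter $\alpha>4$, consider
$$
\begin{aligned}
&\text{Minimize}&&-x(1)+\int_0^1\Big(\tfrac12u^2+(2+\alpha)x-\alpha(2t-1)y\Big)\,dt\\
&\text{subject to}&&\dot x=u,\qquad0=y^2-x,\qquad x(0)=\tfrac14 .
\end{aligned}
$$
Adding time and running cost as states brings this problem into the form (OCP). With $\tau=t-\frac12$, a KKT point is given by
$$
\hat x=\tau^2,\qquad\hat y=\tau,\qquad\hat u=2\tau,\qquad\hat\lambda=-2\tau,\qquad\hat\mu=\alpha .
$$
Expanding the Lagrange function shows that the cost of any feasible point exceeds that of $\hat w$ by
$$
\int_0^1\Big(\tfrac12(u-\hat u)^2+\hat\mu\,(y-\hat y)^2\Big)\,dt .
$$
Hence $\hat w$ is the unique global minimizer, and coercivity holds. At $\hat t=\frac12$, the minimizer passes through the fold from the branch $y=-\sqrt x$ to the branch $y=\sqrt x$. For the control $\hat u-\epsilon$ with any $\epsilon>0$, the state $x$ would become negative, so the DAE has no solution on $[0,1]$.

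The crossing is simple, with $a=(0,-1)^\top$, $d=(2,0)^\top$, and $\nabla^2_{vv}\mathcal H=\operatorname{diag}(2\alpha,1)$. Formula (7) gives
$$
\nu=\tfrac12\sqrt{1+2\alpha}.
$$
Thus every exponent $\nu>\frac32$ occurs.

The solution above is polynomial, but this is exceptional. By Theorem 3(a), the crossing survives all small changes of $x(0)$ and of the coefficient of $x(1)$. The multiplier $\mu$ stays positive, so the perturbed solutions are still global minimizers. Table 1 lists the orders given by Theorem 2 for solutions with the same exponent $\nu$. By Theorem 3(b), the $L_2$-orders in the first two rows cannot be improved for this family.

**Table 1** Proven orders for $s=3$. In the first two rows, the estimates hold with every order below the stated one.

| $\alpha$ | $\nu$ | $L_2$-error (5) | Mesh points (8) | Cost (6) |
|---|---|---|---|---|
| 5 | $\sqrt{11}/2\approx1.66$ | $\sqrt{11}/2$ | $\sqrt{11}-1$ | $\sqrt{11}$ |
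| 10 | $\sqrt{21}/2\approx2.29$ | $\sqrt{21}/2$ | $\sqrt{21}-1$ | $\sqrt{21}$ |
| 20 | $\sqrt{41}/2\approx3.20$ | 3 | 5 | 5 |

## 8 Conclusions

When the algebraic variable is discretized like a control, Radau IIA schemes do not need a constant index. Under the smoothness and coercivity conditions of Sect. 3, it suffices that the controls compensate for the loss of rank. Simple crossings with $\nu>3/2$ persist under perturbations, so they cannot be dismissed as degenerate. Their effect on the error is described by the exponent (7), which depends on the cost as well as on the DAE.

Several questions remain open. We have assumed continuous multipliers and have not derived them from optimality. Sharpness is proved for the exponent $\nu$ in (5), but not for the reduced orders in (6) and (8). Other Runge–Kutta families, inequality constraints, and crossings at which $(y,u)$ is not continuously differentiable are not covered.

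## Appendix 1: Singularities of the first kind

The arguments in this appendix are classical in nature; see de Hoog and Weiss [13]. Let $M$ have no eigenvalues on the imaginary axis, and let $\Pi$ be its spectral projector for the right half plane. Let $r$ be bounded and continuous on $(0,\tau_0]$, and let $c\in\operatorname{im}\Pi$. The problem $\tau Z'=MZ+r$, $\Pi Z(\tau_0)=c$ has the unique bounded solution

$$
Z(\tau)=\Big(\frac\tau{\tau_0}\Big)^Mc+\int_0^\tau\Big(\frac\tau\vartheta\Big)^M(I-\Pi)r(\vartheta)\frac{d\vartheta}\vartheta-\int_\tau^{\tau_0}\Big(\frac\tau\vartheta\Big)^M\Pi r(\vartheta)\frac{d\vartheta}\vartheta.\tag{24}
$$

It satisfies $\|Z\|_\infty\le\Gamma(|c|+\|r\|_\infty)$ with $\Gamma$ independent of $\tau_0$. By a Neumann series, unique bounded solvability persists if $M$ is replaced by a continuous matrix function that is uniformly close to $M$.

If $r$ is continuous at $0$, then so is $Z$, and $Z(0)=-M^{-1}r(0)$. Applying (24) on both sides of $0$ therefore defines a bounded linear operator $\mathcal S(c_-,c_+,r)$ with values in $C[-\tau_0,\tau_0]$ for $r\in C[-\tau_0,\tau_0]$.

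**Lemma 8** *Let $\Phi$ be smooth, and let $Z$ be continuous near $0$ and solve $\tau Z'=\Phi(\tau,Z)$ for $\tau\ne0$. Let $\alpha>0$ be a non-integer such that $M=\Phi_Z(0,Z(0))$ has no eigenvalue with real part in $[0,\alpha]$. Then $Z\in\mathcal K^\alpha$ near $0$, and its polynomial part is determined by $Z(0)$.*

*Proof* We have $\Phi(0,Z(0))=0$, since otherwise $Z$ would grow logarithmically. Let $k=\lfloor\alpha\rfloor$. The numbers $1,\dots,k$ are not eigenvalues of $M$. Comparison of coefficients therefore gives a unique polynomial $P$ of degree at most $k$ with $P(0)=Z(0)$ and
$$
r:=\Phi(\tau,P)-\tau P'=O(|\tau|^{k+1}).
$$
The difference $D=Z-P$ solves $\tau D'=M(\tau)D+r$, where $M(\tau)\to M$ as $\tau\to0$.

The matrices $M$ and $M-\alpha I$ have the same projector $\Pi$. For small $\tau_0$, the problem
$$
\tau\tilde D'=(M(\tau)-\alpha I)\tilde D+\tau^{-\alpha}r,\qquad\Pi\tilde D(\tau_0)=\tau_0^{-\alpha}\Pi D(\tau_0)
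$$
has a bounded solution on $(0,\tau_0]$. Uniqueness for the equation of $D$ gives $D=\tau^\alpha\tilde D$. The same argument applies for $\tau<0$, so $D=O(|\tau|^\alpha)$.

Finally, $\tau D'=\Psi_1(\tau,D)$ with a smooth function $\Psi_1$ that satisfies $\Psi_1(\tau,0)=O(|\tau|^{k+1})$. The functions $\Psi_{l+1}=\tau\partial_\tau\Psi_l+(\partial_D\Psi_l)\Psi_1$ have the same property. Thus
$$
\Big(\tau\frac{d}{d\tau}\Big)^lD=\Psi_l(\tau,D)=O(|\tau|^\alpha)
$$
for all $l\ge1$, which gives $|D^{(l)}|\le\Gamma_l|\tau|^{\alpha-l}$. □

## References

1. Becerril, J., Cortez, K.: Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834 (2026)
2. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
3. de Boor, C., Swartz, B.: Collocation at Gaussian points. SIAM J. Numer. Anal. **10**, 582–606 (1973)
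4. Brezzi, F.: On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. RAIRO Anal. Numér. **8**(R-2), 129–151 (1974)
5. Dick, A., Koch, O., März, R., Weinmüller, E.: Convergence of collocation schemes for boundary value problems in nonlinear index 1 DAEs with a singular point. Math. Comput. **82**, 893–918 (2013)
6. Dmitruk, A.V., Osmolovskii, N.P.: Local minimum principle for an optimal control problem with a nonregular mixed constraint. SIAM J. Control Optim. **60**, 1919–1941 (2022)
7. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**, 202–226 (2000)
8. Engelsone, A., Campbell, S.L., Betts, J.T.: Direct transcription solution of higher-index optimal control problems and the virtual index. Appl. Numer. Math. **57**, 281–296 (2007)
9. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
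10. Hager, W.W., Hou, H., Mohapatra, S., Rao, A.V., Wang, X.-S.: Convergence rate for a Radau hp collocation method applied to constrained optimal control. Comput. Optim. Appl. **74**, 275–314 (2019)
11. Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer, Berlin (1996)
12. Hestenes, M.R.: Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. Pacific J. Math. **1**, 525–581 (1951)
13. de Hoog, F.R., Weiss, R.: Difference methods for boundary value problems with a singularity of the first kind. SIAM J. Numer. Anal. **13**, 775–813 (1976)
14. Koch, O., März, R., Praetorius, D., Weinmüller, E.: Collocation methods for index 1 DAEs with a singularity of the first kind. Math. Comput. **79**, 281–304 (2010)
15. Malanowski, K., Büskens, C., Maurer, H.: Convergence of approximations to nonlinear optimal control problems. In: Fiacco, A.V. (ed.) Mathematical Programming with Data Perturbations. Marcel Dekker, New York (1997)
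16. Martens, B.: Error estimates for Runge–Kutta schemes of optimal control problems with index 1 DAEs. Comput. Optim. Appl. **86**, 1299–1325 (2023)
17. Martens, B., Gerdts, M.: Convergence analysis of the implicit Euler-discretization and sufficient conditions for optimal control problems subject to index-one differential–algebraic equations. Set-Valued Var. Anal. **27**, 405–431 (2019)
18. Martens, B., Gerdts, M.: Convergence analysis for approximations of optimal control problems subject to higher index differential–algebraic equations and mixed control-state constraints. SIAM J. Control Optim. **58**, 1–33 (2020)
19. Rabier, P.J., Rheinboldt, W.C.: On impasse points of quasilinear differential-algebraic equations. J. Math. Anal. Appl. **181**, 429–454 (1994)
20. Szmolyan, P., Wechselberger, M.: Canards in $\mathbb R^3$. J. Differ. Equ. **177**, 419–453 (2001)
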